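\documentclass[a4paper, 11pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin = 1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\usepackage{xcolor}
\usepackage[colorlinks = true, linkcolor = gray, citecolor = gray, urlcolor = gray]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\IG}{\mathcal{IG}}
\newcommand{\train}{\mathcal{D}}
\newcommand{\given}{\,|\,}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the Student-$t$ approximation of posterior BNNs]{A short proof of the Student-$t$ approximation of posterior Bayesian neural networks}
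\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the output layer of a wide Bayesian neural network and its Gaussian likelihood share an Inverse-Gamma variance, the posterior is close to a Student-$t$ process. Caporali, Favaro and Trevisan proved this in the $1$-Wasserstein distance, with an error of the order of the inverse square root of the smallest hidden width. We give a short, self-contained proof of their theorem. Once the output is divided by its random scale, the comparison of the two posteriors reduces to a single Lipschitz estimate. The argument needs no constraint on the Inverse-Gamma parameters and no invertibility of the limiting kernel, and it covers test inputs and all widths.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian neural network (BNN) is a neural network whose weights and biases are drawn from a prior and then conditioned on data. Its posterior is rarely explicit, so one looks for tractable approximations that become exact as the hidden layers grow, together with bounds on their error.

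\subsection{Background and motivation}

Under independent Gaussian priors, wide networks approach a Gaussian process, called the neural network Gaussian process (NNGP). This is due to Neal \cite{neal} for one hidden layer and to \cite{matthews, lee} for deep networks. Basteri and Trevisan \cite{bt} obtained a rate in Wasserstein distance; see \cite{trevisan, cp} for sharper bounds and \cite{amt} for more general architectures. For a fixed likelihood, the convergence passes to the posterior \cite{hron}, and so do the rates \cite{trevisan}.

Lee, Yun, Yang and Lee \cite{lyyl} showed that an Inverse-Gamma prior on the variance of the output layer turns the limiting prior into a Student-$t$ process. Caporali, Favaro and Trevisan \cite{cft} studied the posterior when this variance $\sigma^2 \sim \IG(a,b)$ is also the variance of the observation noise. Their main result \cite[Theorem 3.4]{cft} bounds the $1$-Wasserstein distance between the posterior BNN and its Student-$t$ limit by $c/\sqrt{n_{\min}}$, where $n_{\min}$ is the smallest hidden width. It assumes
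\begin{equation} \label{eq:constraint}
    a > \frac12, \qquad b > \Big(1 + \frac{\varepsilon + 2}{2\varepsilon + 2}\Big) \norm{y}^2, \qquad 0 < \varepsilon < \frac{1}{\norm{K}_{\mathrm{op}}},
\end{equation}
where $y$ collects the training outputs and $K$ is the NNGP kernel matrix for $\sigma = 1$.

The proof in \cite{cft}, the only one we are aware of, first compares the two posteriors at each fixed value of $\sigma^2$. This has two costs. The conditional normalizing constants can be exponentially small as $\sigma \to 0$, and \eqref{eq:constraint} is imposed to make the resulting bound integrable. Moreover, the two models give different posterior laws to $\sigma^2$, so recombining the conditional bounds takes an intermediate measure, a convexity inequality and a weighted total variation estimate.

\subsection{Our contribution}

We avoid both costs by never normalizing at fixed $\sigma$. If the output is written as $\sigma u$, the likelihood of $d$ scalar observations is proportional to
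\begin{equation*}
    \sigma^{-d} \exp\big(-\tfrac12 \norm{u - y/\sigma}^2\big).
\end{equation*}
Inside the exponential, $\sigma$ only translates $u$. The supremum and the Lipschitz constant in $u$ are therefore at most $\sigma^{-d}$, whatever the data, and this is integrable under every Inverse-Gamma prior. We can then integrate over $\sigma$ first and divide by a normalizing constant once, at the end. The result, Theorem~\ref{thm:main}, contains \cite[Theorem 3.4]{cft}, with \eqref{eq:constraint} replaced by the sole condition $\E[\sigma^{-d}] < \infty$.

The individual tools are known, and the simplification lies in the order in which they are used. Factoring out $\sigma$ is the non-centered parametrization of a hierarchical model \cite{prs}, and it appears in several estimates of \cite[Appendix C]{cft}. Comparing posteriors through Kantorovich duality and a Lipschitz likelihood is the idea behind the stability results of Sprungk \cite{sprungk} and Trevisan \cite[Lemma 5.1]{trevisan}; the former also bounds normalizing constants by Jensen's inequality. Like \cite{cft}, we need the prior bound of \cite{bt}, and we include a proof of it. Nothing is taken for granted beyond the textbook facts in Section~\ref{subsec:wass} and elementary properties of Gaussian vectors.

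\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation and states the prior bound. Section~\ref{sec:main} contains the main theorem and its complete proof. Appendix~\ref{app:prior} proves the prior bound, and Appendix~\ref{app:nngp} identifies the limit as a Student-$t$ law.

\section{Preliminaries} \label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean (Frobenius) norm of vectors and matrices, $\norm{X}_{L^2} \coloneqq \E[\norm{X}^2]^{1/2}$, and $\mu(h) \coloneqq \int h \, d\mu$. The notation $X \sim Y$ means equality in law. The Inverse-Gamma law $\IG(a,b)$, with $a, b > 0$, has density proportional to $s^{-a-1} e^{-b/s}$ on $(0,\infty)$. The Student-$t$ law $t_\nu(\bm{\mu}, \Sigma)$ is the law of $\bm{\mu} + \sqrt{\tau} X$, where $\tau \sim \IG(\nu/2, \nu/2)$ and $X \sim \N(0,\Sigma)$ are independent; $\Sigma$ may be singular.

\subsection{Wasserstein distance} \label{subsec:wass}

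Let $\mu, \mu'$ be probability measures on a Euclidean space with finite moments of order $p \geq 1$. Then $\W_p(\mu,\mu')$ is the infimum of $\E[\norm{X - Y}^p]^{1/p}$ over all pairs $(X,Y)$ with marginal laws $\mu$ and $\mu'$. We also write $\W_p(X,Y)$ for the distance between the laws of $X$ and $Y$. We use the following facts \cite[Chapters 4--6]{villani}: the infimum is attained, $\W_p$ is a metric, convergence in $\W_p$ implies convergence in law, and Kantorovich duality holds,
\begin{equation} \label{eq:duality}
    \W_1(\mu,\mu') = \sup_{\Lip(h) \leq 1} \big(\mu(h) - \mu'(h)\big).
\end{equation}

\subsection{BNNs}

Fix a depth $L \geq 2$, an input dimension $n_0$ and an output dimension $n_L$. The hidden widths $n_1, \dots, n_{L-1} \geq 1$ are arbitrary, and $n_{\min}$ is the smallest of them. The training set $\train$ consists of $k \geq 1$ inputs, with outputs $y \in \R^{n_L \times k}$, and we set $d \coloneqq n_L k$. The matrix $x \in \R^{n_0 \times m}$, $m \geq k$, lists the training inputs followed by any test inputs. For $u \in \R^{n_L \times m}$, the first $k$ columns of $u$ are denoted by $u_\train$.

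\begin{definition}[Network at unit output scale] \label{def:net}
Let $\varphi_1, \dots, \varphi_L \colon \R \to \R$ be Lipschitz functions acting entrywise, with $\varphi_1$ the identity, and let $\bm{1} \in \R^m$ be the column of ones. Set
\begin{equation*}
    f^{(0)} \coloneqq x, \qquad f^{(l)} \coloneqq \bm{W}^{(l)} \varphi_l\big(f^{(l-1)}\big) + \bm{b}^{(l)} \bm{1}^T \in \R^{n_l \times m}, \quad l = 1, \dots, L.
\end{equation*}
All entries of the weights $\bm{W}^{(l)} \in \R^{n_l \times n_{l-1}}$ and biases $\bm{b}^{(l)} \in \R^{n_l}$ are independent centered Gaussians, with variances $\alpha_l^2/n_{l-1}$ and $\beta_l^2$ respectively. The numbers $\alpha_l, \beta_l \geq 0$ are fixed, and $\alpha_L = \beta_L = 1$.
\end{definition}

\subsection{NNGP}

Let $G^{(l)} \in \R^{n_l \times m}$ have independent rows, each distributed as the row vector $g_l \sim \N(0, K^{(l)})$, where
\begin{equation*}
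    K^{(1)} \coloneqq \frac{\alpha_1^2}{n_0} x^T x + \beta_1^2 \bm{1}\bm{1}^T, \qquad
    K^{(l)} \coloneqq \alpha_l^2 \, \E\big[\varphi_l(g_{l-1})^T \varphi_l(g_{l-1})\big] + \beta_l^2 \bm{1}\bm{1}^T \quad (l \geq 2).
\end{equation*}
These matrices, and hence the law of $G^{(L)}$, do not depend on the hidden widths. We write $K \coloneqq K^{(L)}$; this is the rescaled kernel $\bm{K}'$ of \cite{cft}.

\subsection{Quantitative CLT for the prior}

The following bound is all we need to know about the hidden layers. It is proved in Appendix~\ref{app:prior}.

\begin{proposition}[Basteri and Trevisan \cite{bt}] \label{prop:prior}
There is a constant $c_0$, independent of the hidden widths, such that $\W_2\big(f^{(L)}, G^{(L)}\big) \leq c_0/\sqrt{n_{\min}}$.
\end{proposition}

\section{\texorpdfstring{Student-$t$}{Student-t} approximation of the posterior} \label{sec:main}

Let $\sigma > 0$ be a random variable independent of $f^{(L)}$ and $G^{(L)}$. Replacing $\alpha_L = \beta_L = 1$ by $\alpha_L = \beta_L = \sigma$ multiplies the output by $\sigma$. The BNN and the NNGP of \cite{cft} are thus
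\begin{equation*}
    f_{\bm{\theta}}(x) \coloneqq \sigma f^{(L)}, \qquad G(x) \coloneqq \sigma G^{(L)}.
\end{equation*}
In both models, given $\sigma$ and the output $z$, the observation $y$ has law $\N(z_\train, \sigma^2 I_d)$.

\subsection{Law of the posterior NNGP}

Let $K_\train \in \R^{k \times m}$ consist of the first $k$ rows of $K$, let $K_{\train\train}$ be the upper left $k \times k$ block of $K$, and set
\begin{equation*}
    R \coloneqq I_k + K_{\train\train}, \qquad \Lambda \coloneqq K - K_\train^T R^{-1} K_\train.
\end{equation*}
If $\sigma^2 \sim \IG(a,b)$, the classical conjugacy computation, recalled in Appendix~\ref{app:nngp}, gives
\begin{equation} \label{eq:student}
    G(x) \given \train \sim t_{2a + d}\Big(y R^{-1} K_\train, \ \frac{2b + \tr(y R^{-1} y^T)}{2a + d} \, I_{n_L} \otimes \Lambda\Big).
\end{equation}
This formula describes the limit, but it is not used in the proof of Theorem~\ref{thm:main}.

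\subsection{Posterior BNNs}

Up to the factor $(2\pi)^{-d/2}$, the likelihood of the output $z = \sigma u$ is
\begin{equation*}
    w_\sigma(u) \coloneqq \sigma^{-d} \exp\big(-\tfrac12 \norm{u_\train - y/\sigma}^2\big).
\end{equation*}
Bayes' rule therefore takes the same form in the two models.

\begin{definition} \label{def:post}
Assume $\E[\sigma^{-d}] < \infty$. For a random matrix $U \in \R^{n_L \times m}$ independent of $\sigma$, the posterior law $\pi_U$ of $\sigma U$ is given by
\begin{equation} \label{eq:bayes}
    \pi_U(h) \coloneqq \frac{\E[h(\sigma U) \, w_\sigma(U)]}{\E[w_\sigma(U)]}.
\end{equation}
The laws of $f_{\bm{\theta}}(x) \given \train$ and $G(x) \given \train$ correspond to $U \sim f^{(L)}$ and $U \sim G^{(L)}$.
\end{definition}

\begin{remark}
These are the measures $\widetilde{\mu}_{\mathrm{post}}$ and $\mu_{\mathrm{post}}$ of \cite[Definition 3.3]{cft}. The prior laws in that definition are conditional on $\sigma^2$, a dependence that is suppressed in its notation and written out in \cite[Appendix C]{cft}.
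\end{remark}

\subsection{Main result}

\begin{theorem} \label{thm:main}
Let $\sigma^2 \sim \IG(a,b)$ with any $a, b > 0$ or, more generally, let $\sigma$ have any fixed law with $\E[\sigma^{-d}] < \infty$. Then there is a constant $c$, independent of the hidden widths, such that for all $n_1, \dots, n_{L-1} \geq 1$,
\begin{equation*}
    \W_1\big(f_{\bm{\theta}}(x) \given \train, \ G(x) \given \train\big) \leq \frac{c}{\sqrt{n_{\min}}}.
\end{equation*}
\end{theorem}

\begin{proof}
In the Inverse-Gamma case $\E[\sigma^{-d}] = b^{-d/2} \, \Gamma(a + d/2)/\Gamma(a)$ is finite, so it suffices to treat the general case. Since $d \geq 1$, we have $\sigma^{1-d} \leq 1 + \sigma^{-d}$, and hence $\kappa \coloneqq \E[\sigma^{-d} + \sigma^{1-d}] < \infty$. Since $t \mapsto e^{-t^2/2}$ is bounded by $1$ and $1$-Lipschitz,
\begin{equation} \label{eq:weight}
    0 < w_\sigma(u) \leq \sigma^{-d}, \qquad |w_\sigma(u) - w_\sigma(u')| \leq \sigma^{-d} \norm{u - u'}.
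\end{equation}

Let $(U,V)$ be a $\W_2$-optimal coupling of $f^{(L)}$ and $G^{(L)}$, independent of $\sigma$. Put $\delta \coloneqq \norm{U - V}_{L^2}$, so that $\delta \leq c_0/\sqrt{n_{\min}} \leq c_0$ by Proposition~\ref{prop:prior}. By \eqref{eq:weight}, $\E[\norm{\sigma U} w_\sigma(U)] \leq \kappa \, \E\norm{U}$, and likewise for $V$, so both posteriors have finite first moments. The numbers $v \coloneqq \norm{V}_{L^2}$ and $M \coloneqq \pi_V(\norm{\cdot})$ do not depend on the hidden widths. We now bound the two parts of the fraction \eqref{eq:bayes}.

\smallskip
\emph{Denominator.} We have $\frac12 \norm{U_\train - y/\sigma}^2 \leq \norm{U}^2 + \norm{y}^2/\sigma^2$ and $\norm{U}_{L^2} \leq v + c_0$. By independence and Jensen's inequality,
\begin{equation*}
    \E[w_\sigma(U)] \geq \E\big[\sigma^{-d} e^{-\norm{y}^2/\sigma^2}\big] \, e^{-(v + c_0)^2} \eqqcolon \gamma > 0,
\end{equation*}
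and $\gamma$ does not depend on the hidden widths.

\smallskip
\emph{Numerator.} Let $h$ be $1$-Lipschitz. Adding a constant to $h$ does not change $\pi_U(h) - \pi_V(h)$, so we may assume $\pi_V(h) = 0$. Then $\E[h(\sigma V) w_\sigma(V)] = 0$ and $|h(z)| = |h(z) - \pi_V(h)| \leq \norm{z} + M$. By \eqref{eq:weight}, independence and the Cauchy--Schwarz inequality,
\begin{align*}
    \E[h(\sigma U) w_\sigma(U)]
    & = \E\big[\big(h(\sigma U) - h(\sigma V)\big) w_\sigma(U)\big] + \E\big[h(\sigma V) \big(w_\sigma(U) - w_\sigma(V)\big)\big] \\
    & \leq \E\big[\big(\sigma + \sigma \norm{V} + M\big) \, \sigma^{-d} \, \norm{U - V}\big] \\
    & \leq \kappa \, (1 + v + M) \, \delta.
\end{align*}

\smallskip
Dividing and taking the supremum over $h$, we conclude from \eqref{eq:duality} that
\begin{equation} \label{eq:transfer}
    \W_1(\pi_U, \pi_V) \leq \frac{\kappa \, (1 + v + M)}{\gamma} \, \delta.
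\end{equation}
Since $\delta \leq c_0/\sqrt{n_{\min}}$, the theorem follows.
\end{proof}

Together with \eqref{eq:student}, the theorem gives the Student-$t$ limit on every finite set of inputs.

\begin{corollary}
Let $\sigma^2 \sim \IG(a,b)$ with $a, b > 0$. As $n_{\min} \to \infty$, the posterior $f_{\bm{\theta}}(x) \given \train$ converges in $\W_1$, and hence in law, to the Student-$t$ distribution \eqref{eq:student}, which has $2a + n_L k$ degrees of freedom.
\end{corollary}

\begin{remark}
By \eqref{eq:transfer}, the posterior inherits any better bound on $\delta = \W_2(f^{(L)}, G^{(L)})$. An example is the rate $1/n_{\min}$, which Trevisan \cite{trevisan} obtains for the prior under a non-degeneracy condition on the limiting covariances.
\end{remark}

\appendix

\section{Proof of the prior bound} \label{app:prior}

We follow the induction over layers of \cite{bt}. We orthonormalize the activations first, so that a scalar inequality replaces the perturbation estimate for matrix square roots used there. This also takes care of singular kernels.

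\begin{proof}[Proof of Proposition~\ref{prop:prior}]
Lipschitz functions grow at most linearly, so all the variables below have finite moments of every order. Set $e_l \coloneqq \W_2(f^{(l)}, G^{(l)})/\sqrt{n_l}$. Since $f^{(1)} \sim G^{(1)}$, we have $e_1 = 0$. It is therefore enough to prove, for $2 \leq l \leq L$, that
\begin{equation} \label{eq:recursion}
    e_l \leq \alpha_l \Lip(\varphi_l) \, e_{l-1} + \frac{C_l}{\sqrt{n_{l-1}}},
\end{equation}
with $C_l$ independent of the widths.

Write $n \coloneqq n_{l-1}$ and drop the index $l$ from $\bm{W}, \bm{b}, \alpha, \beta, \varphi$. Couple $f^{(l-1)}$ and $G^{(l-1)}$ optimally, independently of $(\bm{W}, \bm{b})$, and let
\begin{equation*}
    H \coloneqq \bm{W} \varphi\big(G^{(l-1)}\big) + \bm{b} \bm{1}^T.
\end{equation*}
For a deterministic matrix $A$ we have $\E\norm{\bm{W} A}^2 = n_l \alpha^2 \norm{A}^2/n$. Applying this conditionally to $A = \varphi(f^{(l-1)}) - \varphi(G^{(l-1)})$ gives
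\begin{equation} \label{eq:first}
    \W_2\big(f^{(l)}, H\big) \leq \sqrt{n_l} \, \alpha \Lip(\varphi) \, e_{l-1}.
\end{equation}

It remains to compare $H$ with $G^{(l)}$. If $\varphi(g_{l-1}) = 0$ almost surely, they have the same law. Otherwise, let the row vector $\xi = (\xi_1, \dots, \xi_r)$ be an orthonormal basis of the span in $L^2(\mathbb{P})$ of the $m$ entries of $\varphi(g_{l-1})$. Then $\E[\xi^T \xi] = I_r$ and $\varphi(g_{l-1}) = \xi B$ almost surely for a deterministic $B \in \R^{r \times m}$. In particular $K^{(l)} = \alpha^2 B^T B + \beta^2 \bm{1}\bm{1}^T$. Neither $B$ nor the law of $\xi$ depends on the widths.

Row by row, we get $\varphi(G^{(l-1)}) = \Xi B$, where the $n$ rows of $\Xi$ are independent copies of $\xi$. The matrix $S \coloneqq \Xi^T \Xi/n$ is an average of $n$ independent copies of $\xi^T \xi$. Applying $|\sqrt{\lambda} - 1| \leq |\lambda - 1|$ to its eigenvalues, we find
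\begin{equation*}
    \E\norm{S^{1/2} - I_r}^2 \leq \E\norm{S - I_r}^2 \leq \frac{\E\norm{\xi}^4}{n}.
\end{equation*}
Given $\Xi$, the rows of $\bm{W} \Xi$ are independent with law $\N(0, \alpha^2 S)$. Hence, if $Z \in \R^{n_l \times r}$ is a standard Gaussian matrix independent of $(\Xi, \bm{b})$,
\begin{equation*}
    H \sim \alpha Z S^{1/2} B + \bm{b} \bm{1}^T, \qquad G^{(l)} \sim \alpha Z B + \bm{b} \bm{1}^T.
\end{equation*}
This coupling yields
\begin{equation} \label{eq:second}
    \W_2\big(H, G^{(l)}\big)^2 \leq n_l \, \alpha^2 \, \E\norm{(S^{1/2} - I_r) B}^2 \leq \frac{n_l}{n} \, \alpha^2 \norm{B}^2 \, \E\norm{\xi}^4.
\end{equation}
By the triangle inequality, \eqref{eq:first} and \eqref{eq:second} give \eqref{eq:recursion} with $C_l = \alpha \norm{B} \, (\E\norm{\xi}^4)^{1/2}$.
\end{proof}

\section{Posterior NNGP} \label{app:nngp}

We verify \eqref{eq:student}. Let $Y \in \R^{n_L \times k}$ be the random observation in the NNGP model. Given $\sigma$, the rows of $(G(x), Y)$ are independent centered Gaussian vectors with covariance
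\begin{equation*}
    \sigma^2 \begin{pmatrix} K & K_\train^T \\ K_\train & R \end{pmatrix},
\end{equation*}
and $R = I_k + K_{\train\train}$ is always invertible. Gaussian conditioning gives
\begin{equation*}
    G(x) \given (\sigma, Y = y) \sim \N\big(y R^{-1} K_\train, \ \sigma^2 I_{n_L} \otimes \Lambda\big).
\end{equation*}
The density of $Y$ given $\sigma$ is proportional to $\sigma^{-d} \exp\big(-\tr(y R^{-1} y^T)/(2\sigma^2)\big)$. Multiplying by the density of $\IG(a,b)$, we obtain
\begin{equation*}
    \sigma^2 \given (Y = y) \sim \IG(a', b'), \qquad a' \coloneqq a + \frac d2, \qquad b' \coloneqq b + \frac12 \tr(y R^{-1} y^T).
\end{equation*}
Under this law $\sigma^2 = (b'/a') \tau$ with $\tau \sim \IG(a', a')$. By the definition of the Student-$t$ law, this proves \eqref{eq:student} for Lebesgue-almost every $y$. Both sides of \eqref{eq:student} are weakly continuous in $y$, the left one by dominated convergence in \eqref{eq:bayes}, so the identity holds for every $y$.

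\begin{remark}
If $n_L = 1$, $m = k$ and $K$ is invertible, then $R^{-1} K = \Lambda = I_k - R^{-1} = (I_k + K^{-1})^{-1}$, and \eqref{eq:student} is the law found in \cite[Section 3.1]{cft}.
\end{remark}

\end{document}
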